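\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Graded Sequences of Generalized $k$-Support Norms\\
and the Limits of Their Error Bounds\\ for the $\ell_0$ Pseudonorm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_0$ pseudonorm of a vector of $\R^d$ is the size of its support. Chancelier and De Lara derive from any source norm a sequence of generalized $k$-support norms, in which the gap between the $k$-th and the last norm vanishes on $k$-sparse vectors. We seek the largest constant, over all source norms, such that for every $k$ this gap is at least the constant times the distance to the $k$-sparse vectors. Distances are taken in the last norm, and the inequality is required at unit vectors whose distance exceeds~$\eps$. For generalized top-$k$ norms, the corresponding constant is~$1$. For generalized $k$-support norms and $d\ge2$, we show that it equals $1/(d-1)$ when $\eps=0$ and has order $1/\min\{d,\log(1/\eps)\}$ when $0<\eps<1/2$. In the limit $d\to\infty$, the best $\ell_p$ norm is optimal up to a factor $1+O(\eps)$ as $\eps\to0$, and the constant is equivalent to $1/(e\log(1/\eps))$. By contrast, when $\eps\to0$ with $\log(1/\eps)\ll d=\eps^{-a+o(1)}$, suitable Orlicz norms beat every $\ell_p$ norm. In that regime, the best constant among permutation invariant source norms is equivalent to $C(a)/\log(1/\eps)$, where $C(a)$ comes from a delay differential equation and decreases from $1$ to $1/e$.
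\end{abstract}

\section{Introduction}

The \emph{$\ell_0$ pseudonorm} assigns to a vector $y\in\R^d$ the number $\ell_0(y)$ of its nonzero components, and $y$ is called \emph{$k$-sparse} when $\ell_0(y)\le k$. The $k$-sparse vectors form the zero set of a difference of two norms, a fact on which difference of convex (DC) methods for sparse optimization are built. Gotoh, Takeda and Tono~\cite{GTT} subtract the sum of the $k$ largest absolute values from the $\ell_1$ norm. Doan and Vavasis~\cite{DV}, working with matrices, subtract the Euclidean norm from the $k$-support norm of~\cite{AFS}.

Chancelier and De Lara~\cite{CDL} give a common framework for such formulas. From any source norm, they generate a nondecreasing sequence of generalized top-$k$ norms and a nonincreasing sequence $N_1\ge\dots\ge N_d=N$ of generalized $k$-support norms. They give conditions under which each sequence is strictly graded, meaning that its values at $y\neq0$ become stationary exactly at the index $\ell_0(y)$ \cite[Propositions~18 and~20]{CDL}. They also point out that the two sequences do not behave symmetrically.

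These results locate the zeros of the gap $N_k-N$. To use the gap as a penalty, one also needs to know its size elsewhere. Let $\dist_k(y)$ be the distance, for the norm $N$, from $y$ to the $k$-sparse vectors. We study the error bound
\begin{equation}\label{eq:intro}
N_k(y)-N(y)\ge\kappa\,\dist_k(y)
\quad\text{for all $k$ and $y$ such that }\dist_k(y)>\eps N(y),
\end{equation}
and ask how large $\kappa$ can be made by choosing the source norm. We denote the supremum by $\Lambda_d(\eps)$, and put $L=\log(1/\eps)$. For generalized top-$k$ norms, the same question has the answer~$1$: the gap never exceeds the distance, and the two coincide for the $\ell_1$ source norm. For generalized $k$-support norms, we obtain three results.

First, no source norm gives a constant independent of both $d$ and $\eps$. For $d\ge2$ and $0<\eps<1/2$, Theorem~\ref{th:all} gives
\[
\Lambda_d(0)=\frac1{d-1},\qquad
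\frac{1}{7\min\{d-1,L\}}\le\Lambda_d(\eps)\le\frac{3}{\min\{d-1,L\}}.
\]
The loss comes from asking one source norm to serve every $k$. For $\eps=0$, the constants of the $d-1$ levels add up to at most~$1$, and every way of sharing this total is possible.

Second, in the limit $d\to\infty$, passing from $\ell_p$ norms to arbitrary source norms gains at most a factor $1+O(\eps/L)$ as $\eps\to0$, and the best constant is equivalent to $1/(eL)$ (Theorem~\ref{th:infinite}).

Third, there is a real gain in polynomial dimension. If $\eps\to0$ with $d/L\to\infty$ and $(\log d)/L\to a<\infty$, the best constant among permutation invariant source norms is equivalent to $C(a)/L$ (Theorem~\ref{th:poly}). Here $C(a)$ is the least positive root $c$ of
\begin{equation}\label{eq:poly}
\sum_{j=0}^{\lfloor a\rfloor+2}\frac{(-c)^j(a+2-j)^j}{j!}=0 .
\end{equation}
We have $C(0)=1$, $C(1)=2-\sqrt2$, and $C(a)$ decreases strictly to $1/e$. Orlicz norms attain this asymptotic value, whereas $\ell_p$ norms stay at $1/(eL)$. For $a=0$, permutation invariance is not needed.

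The works closest to ours are \cite{CDL}, its companion \cite{CDL2} on decreasingly graded sequences, and the later study \cite{CDDP} of the faces of generalized $k$-support balls. They treat gradedness, conjugacy and support identification, and we know of no earlier bound on the constant in~\eqref{eq:intro} that shows this loss for all source norms. Several of our tools are borrowed. The ordered weighted $\ell_1$ norms come from \cite{BR,ZF}. Our estimate for $\ell_p$ norms extends a duality inequality used in~\cite{DV} for $p=2$, and exponents of the form $1+1/\log(\cdot)$ are familiar from mirror descent~\cite{BMN}. Our use of Ramsey's theorem follows the construction of spreading models~\cite{BS}, and Proposition~\ref{pr:power} is in the spirit of the power type estimates of James~\cite{James}. The threshold $1/e$ is classical for delay equations~\cite{GL}.

Sect.~\ref{sec:def} defines the error bound constants. Sect.~\ref{sec:examples} estimates them for three families of norms. Sect.~\ref{sec:limits} proves the matching limitations, and the conclusion collects the results in a table.

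\section{Error bound constants of graded sequences}\label{sec:def}

We recall what we need from~\cite{CDL} in \S\ref{ssec:background}, and introduce the constants in \S\ref{ssec:constants}.

\subsection{Background on generalized $k$-support norms}\label{ssec:background}

Throughout, $d\ge2$ and $e_1,\dots,e_d$ is the canonical basis of $\R^d$. For $K\subset\{1,\dots,d\}$, we put $y_K=\sum_{i\in K}y_ie_i$ and $\one_K=\sum_{i\in K}e_i$. Vectors with too few entries are completed by zeros. Logarithms are natural, and $L=\log(1/\eps)$.

A norm $N$ is \emph{orthant-monotonic} if and only if $N(y_K)\le N(y)$ for all $y$ and $K$. Such a norm is nondecreasing on $\R_+^d$, and its dual norm is orthant-monotonic \cite[Proposition~4]{CDL}.

Given a source norm $\tn{\cdot}$, the \emph{generalized top-$k$ norm} is $x\mapsto\max_{|K|\le k}\tn{x_K}$, and the \emph{generalized $k$-support norm} $N_k$ is its dual. The top-$d$ norm is orthant-monotonic and generates the same top-$k$ norms as $\tn{\cdot}$. Hence $N=N_d$ is orthant-monotonic for \emph{every} source norm. By \cite[Proposition~13]{CDL}, applied to the top-$d$ norm, the unit ball of $N_k$ is the convex hull of the $k$-sparse vectors of the unit sphere of $N$. Equivalently,
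\begin{equation}\label{eq:Nk}
N_k(y)=\inf\Big\{\sum_jN(z^j)\;:\;y=\sum_jz^j,\ \ell_0(z^j)\le k\Big\},
\end{equation}
where the sums are finite. Conversely, every orthant-monotonic norm $N$ arises in this way, with its dual as source norm. We may therefore optimize over orthant-monotonic norms $N$ instead of source norms. Permutation invariant source norms yield exactly the permutation invariant such~$N$.

A nonincreasing sequence of norms $M_1,\dots,M_d$ is \emph{decreasingly graded} if $M_k=M_d$ on $k$-sparse vectors, and \emph{strictly} so if equality holds nowhere else. If $M_d=N$, then $M_k\le N_k$ by~\eqref{eq:Nk}. So our upper bounds apply to every decreasingly graded sequence whose last term is orthant-monotonic.

\subsection{Definition and first properties}\label{ssec:constants}

For an orthant-monotonic norm $N$, we have
\begin{equation}\label{eq:dist}
\dist_k(y)=\min_{\ell_0(z)\le k}N(y-z)=\min_{|K|\le k}N(y-y_K).
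\end{equation}

\begin{definition}
Let $0\le\eps<1/2$. For $1\le k\le d-1$, we put
\[
\kappa_k(N,\eps)=\inf\Big\{\frac{N_k(y)-N(y)}{\dist_k(y)}\;:\;\dist_k(y)>\eps N(y)\Big\},
\qquad \kappa(N,\eps)=\min_{1\le k\le d-1}\kappa_k(N,\eps),
\]
with $\inf\emptyset=+\infty$. We denote by $\Lambda_d(\eps)$ the supremum of $\kappa(N,\eps)$ over the orthant-monotonic norms on $\R^d$, and by $\Lambda_d^\sym(\eps)$ the supremum over those that are permutation invariant.
\end{definition}

The inverse of $\kappa$ is a penalty parameter. Suppose that $f$ is $1$-Lipschitz for $N$ and that $\rho\,\kappa(N,\eps)>1$. Then every minimizer $y$ of $f+\rho(N_k-N)$ on $\R^d$ satisfies $\dist_k(y)\le\eps N(y)$, since otherwise a nearest $k$-sparse vector would have a lower value.

We will use three elementary properties.
\begin{itemize}
\item Rescaling the coordinates does not change the constants. So we may take $N$ \emph{normalized}, that is, $N(e_i)=1$ for all $i$. Then $N\le\|\cdot\|_1$. Normalization preserves permutation invariance.
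\item If $y$ lies in a coordinate subspace, then $N_k(y)$ and $\dist_k(y)$ can be computed within that subspace, by projecting in \eqref{eq:Nk} and~\eqref{eq:dist}. Hence $\Lambda_d$ and $\Lambda_d^\sym$ are nonincreasing in~$d$. We put $\Lambda_\infty(\eps)=\lim_{d\to\infty}\Lambda_d(\eps)$.
\item Let $U$ be a random $k$-sparse vector with finitely many values and mean $y$. By~\eqref{eq:Nk},
\begin{equation}\label{eq:test}
\dist_k(y)>\eps N(y)\implies \E N(U)-N(y)\ge\kappa_k(N,\eps)\dist_k(y).
\end{equation}
\end{itemize}

\section{Three families of norms}\label{sec:examples}

We treat ordered weighted $\ell_1$ norms in \S\ref{ssec:owl}, $\ell_p$ norms in \S\ref{ssec:lp}, and Orlicz norms in \S\ref{ssec:orlicz}. All of them are permutation invariant and orthant-monotonic.

\subsection{Ordered weighted $\ell_1$ norms}\label{ssec:owl}

Let $\|y\|_{(k)}$ be the sum of the $k$ largest numbers among $|y_1|,\dots,|y_d|$.

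\begin{proposition}\label{pr:owl}
Let $c_1,\dots,c_{d-1}\ge0$ have sum $1$, and let $N=\sum_kc_k\|\cdot\|_{(k)}$. Then $\kappa_k(N,0)\ge c_k$ for all $k$.
\end{proposition}

\begin{proof}
Replacing $\|\cdot\|_{(k)}$ by $\|\cdot\|_1$ in the sum gives a norm that agrees with $N$ on $k$-sparse vectors, hence is at most $N_k$. Thus $N_k(y)-N(y)\ge c_k(\|y\|_1-\|y\|_{(k)})$. The last factor is the $\ell_1$ distance to the $k$-sparse vectors, which is at least $\dist_k(y)$ because $N\le\|\cdot\|_1$.
\end{proof}

Equal weights give a multiple of $\sum_{i<j}\max\{|y_i|,|y_j|\}$, the pairwise term of the OSCAR penalty~\cite{BR}.

\subsection{The $\ell_p$ norms}\label{ssec:lp}

For $0<\eps<1/2$ and $1\le p<\infty$, we put
\[
\omega_p(\eps)=\frac{(1-\eps^p)^{1/p-1}-1}{\eps},\qquad \omega(\eps)=\sup_{1\le p<\infty}\omega_p(\eps).
\]

\begin{proposition}\label{pr:lp}
Let $0<\eps<1/2$.
\begin{enumerate}
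\item In every dimension, $\kappa(\|\cdot\|_p,\eps)\ge\omega_p(\eps)$ for $1\le p<\infty$.
\item We have $\dfrac1{e(L+1)}\le\omega_{1+1/L}(\eps)\le\omega(\eps)\le\dfrac1{eL(1-\eps)}$.
\item If $\eps\to0$ and $d\to\infty$, then $\sup_{1\le p\le\infty}\kappa(\|\cdot\|_p,\eps)\sim1/(eL)$.
\end{enumerate}
\end{proposition}

\begin{proof}
$\bullet$ Item 1 is trivial for $p=1$. Let $p>1$, $1/p+1/q=1$, $\|y\|_p=1$ and $\sigma=\dist_k(y)>\eps$. Put $x_i=\operatorname{sign}(y_i)|y_i|^{p-1}$. Then $\langle x,y\rangle=1$, and $\|x_K\|_q^q=\|y_K\|_p^p\le1-\sigma^p$ when $|K|\le k$. H\"older's inequality and~\eqref{eq:Nk} give
\[
N_k(y)-1\ge(1-\sigma^p)^{-1/q}-1 .
\]
The right-hand side is convex in $\sigma$ and vanishes at $0$, so it is at least $\sigma\omega_p(\eps)$.

\medskip\noindent$\bullet$ For $r\in[0,1]$ and $u\in[0,1)$, we have $ru\le(1-u)^{-r}-1\le ru/(1-u)$. Hence
\[
(1-1/p)\,e^{-(p-1)L}\le\omega_p(\eps)\le\frac{(p-1)e^{-(p-1)L}}{1-\eps},
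\]
and Item 2 follows.

\medskip\noindent$\bullet$ For Item 3, only the upper bound remains. Fix an integer $s\ge2$, and suppose that $d>s$ and $2s\eps<1$. Put $t=2\eps$, $\rho=s/(s-1)$ and $y=(1,t,\dots,t)$, with $s$ entries equal to $t$. Then $\dist_s(y)=t>\eps\|y\|_p$. Let $U$ be obtained by deleting one of these $s$ entries at random and multiplying the other $s-1$ by $\rho$. For $p<\infty$, concavity of $z\mapsto z^{1/p}$ gives $\|U\|_p-\|y\|_p\le st^p(\rho^{p-1}-1)$. By~\eqref{eq:test},
\[
\kappa(\|\cdot\|_p,\eps)\le s(\log\rho)\,(p-1)(\rho t)^{p-1}\le\frac{\rho}{e\log(1/(4\eps))}.
\]
For $p=\infty$, the same test gives $\kappa=0$. We conclude by taking $s$ large.
\end{proof}

\subsection{Orlicz norms generated by a delay equation}\label{ssec:orlicz}

For $c\ge0$, let $g_c$ be the continuous function on $\R$ such that
\begin{equation}\label{eq:dde}
g_c(s)=1\quad(s\le0),\qquad g_c'(s)=-c\,g_c(s-1)\quad(s>0).
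\end{equation}
Explicitly, $g_c(s)=1+\sum_{j\ge1}(-c)^j(s-j+1)_+^j/j!$. For $a\ge0$, we put
\[
C(a)=\inf\{c>0\;:\;g_c\text{ has a zero in }[0,a+1]\}.
\]

\begin{lemma}\label{le:dde}
The function $C$ has the following properties.
\begin{enumerate}
\item The first zero of $g_{C(a)}$ is $a+1$. Thus $C(a)$ is the least positive root of~\eqref{eq:poly}.
\item Let $a>0$, and let $f:[-1,a]\to[0,1]$ be measurable and equal to $1$ on $[-1,0]$. If
\begin{equation}\label{eq:integral}
f(s)\ge c\int_{s-1}^af(u)\,du\qquad\text{for all }s\in[0,a),
\end{equation}
then $c\le C(a)$.
\item The function $C$ is strictly decreasing, $C(0)=1$, and $C(a)\to1/e$ as $a\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
$\bullet$ The function $g_c(s)$ is jointly continuous, with $g_0\equiv1$ and $g_1(1)=0$. Hence $0<C(a)\le1$, and $g=g_{C(a)}$ is nonnegative on $[0,a+1]$ and has a zero there. At its first zero, its derivative is negative by~\eqref{eq:dde}. So this zero is $a+1$. The left-hand side of~\eqref{eq:poly} is $g_c(a+1)$, which completes Item~1.

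\medskip\noindent$\bullet$ For Item 2, keep $g=g_{C(a)}$. Let $\nu$ be the positive measure on $[0,a)$ made of an atom of mass $g(a)$ at $0$ and of the density $C(a)g(a-1-s)$. From \eqref{eq:dde} and $g(a+1)=0$, we get
\[
\nu([0,r])=g(a-r)\quad(r\ge0),\qquad g(a)=C(a)\int_{-1}^0g(a-1-s)\,ds .
\]
Put $Q=\int_{-1}^af(s)g(a-1-s)\,ds>0$, and integrate~\eqref{eq:integral} against $\nu$. The left-hand side gives $C(a)Q$. By Fubini's theorem, the right-hand side gives $c\int_{-1}^af(u)\nu([0,u+1])\,du=cQ$.

\medskip\noindent$\bullet$ By definition $C$ is nonincreasing. By Item 1 it is injective and $C(0)=1$. Item 2 with $f(s)=\min\{1,e^{-s}\}$ gives $C(a)\ge1/e$.

For the limit, we recall the classical argument~\cite{GL}. If $0<c<\inf_aC(a)$, then $g_c$ is positive and nonincreasing on $\R$. For $s\ge0$, we have $g_c(s)\ge g_c(s)-g_c(s+\frac12)\ge\frac c2g_c(s-\frac12)$. So $w=\liminf_{s\to\infty}g_c(s-1)/g_c(s)$ lies in $[1,4/c^2]$. Integrating $-g_c'/g_c$ over $[s-1,s]$ gives $\log w\ge cw$, whence $c\le1/e$.
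\end{proof}

The next construction uses an Orlicz function that satisfies $t\varphi'(t)-\varphi(t)=(c/L)\,\eps\varphi(t/\eps)$ on a range of small $t$. The left-hand side governs the gap, and the right-hand side the distance.

\begin{proposition}\label{pr:orlicz}
Let $a\ge0$ and $0<c<C(a)$. If $\eps\to0$ and $(\log d)/L\to a$, there are Orlicz norms $N$ on $\R^d$ such that $\kappa(N,\eps)\ge(c-o(1))/L$.
\end{proposition}

\begin{proof}
$\bullet$ We first construct the norm. Put $g=g_c$, and fix $S>a+1$ such that $g>0$ on $[0,S]$. The function $\gamma(s)=g(\min\{s,S\})$ is nonincreasing on $\R$, with values in $[g(S),1]$. For $0<t\le1$, put $s(t)=\log(1/t)/L$ and
\[
\varphi(t)=t\,\gamma(s(t)),\qquad
\psi(t)=\begin{cases}(c/L)\,t\,\gamma(s(t)-1)&\text{if }t\ge\eps^S,\\0&\text{if }t<\eps^S,\end{cases}
\qquad \xi(t)=\frac{\varphi(t)+\psi(t)}t .
\]
By~\eqref{eq:dde}, $\varphi'=\xi$ except at $t=\eps^S$. Both $\varphi(t)/t$ and $\psi(t)/t$ are nondecreasing, hence so is $\xi$. Set $\varphi(0)=\psi(0)=\xi(0)=0$, and extend $\varphi$ affinely beyond $1$ with slope $\xi(1)$. Then $\varphi$ is convex and increasing, $\varphi(1)=1$, and the subgradient inequality reads
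\begin{equation}\label{eq:young}
\xi(t)z\le\varphi(z)+\psi(t)\qquad(0\le t\le1,\ z\ge0),
\end{equation}
with equality for $z=t$. We take $N(y)=\inf\{r>0:\sum_i\varphi(|y_i|/r)\le1\}$.

\medskip\noindent$\bullet$ We bound the gap from below. Let $N(y)=1$ and $\dist_k(y)>\eps$. We may assume $y\ge0$, so that $\sum_i\varphi(y_i)=1$ and $y_i\le1$. Let $K$ consist of $k$ indices with the largest values $\psi(y_i)$, and let $T$ be its complement. Put
\[
\Psi=\sum_i\psi(y_i),\qquad\Psi_T=\sum_{i\in T}\psi(y_i),\qquad x_i=\xi(y_i).
\]
By~\eqref{eq:young}, $\langle x,y\rangle=1+\Psi$, while $\langle x,z\rangle\le1+\Psi-\Psi_T$ for every $k$-sparse $z$ with $N(z)=1$. Thus $N_k(y)\ge(1+\Psi)/(1+\Psi-\Psi_T)$. Using also $\varphi(t)\ge g(S)t$, we obtain
\begin{equation}\label{eq:gap}
N_k(y)-1\ge\frac{\Psi_T}{1+\Psi},\qquad\Psi\le\frac cL\|y\|_1\le\frac{c}{Lg(S)}.
\end{equation}

\medskip\noindent$\bullet$ We compare $\Psi_T$ with the distance. Let $\rho=N(y_T)\ge\dist_k(y)>\eps$. For $i\in T$ with $y_i>0$, we have $y_i/\rho\le1$ and $s(y_i/\rho)>s(y_i)-1$. Summing over these indices,
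\[
\rho=\rho\sum\varphi(y_i/\rho)\le\sum y_i\,\gamma(s(y_i)-1)\le\frac Lc\Psi_T+d\eps^S\le\frac Lc\Psi_T+d\eps^{S-1}\rho .
\]
Since $S-1>a$, we have $d\eps^{S-1}\to0$. With~\eqref{eq:gap}, this gives
\[
\kappa(N,\eps)\ge\frac cL\cdot\frac{1-d\eps^{S-1}}{1+c/(Lg(S))}=\frac{c-o(1)}L .\qedhere
\]
\end{proof}

\begin{remark}
These examples can be made strictly graded. Let $N'=N+\eta\|\cdot\|_2$, where $\eta>0$ is so small that $N'\le(1+\zeta)N$. Then $N'$ is strictly convex and orthant-monotonic, so its sequence is strictly decreasingly graded \cite[Proposition~20]{CDL}. By~\eqref{eq:Nk}, $N'_k-N'\ge N_k-N$. Hence $\kappa(N',\eps)\ge\kappa(N,\eps/(1+\zeta))/(1+\zeta)$. Building $N$ for the tolerance $\eps/(1+\zeta)$ and letting $\zeta\to0$ preserves the asymptotic constant.
\end{remark}

\section{Limits on the error bound constants}\label{sec:limits}

After two lemmas in \S\ref{ssec:lemmas}, we treat all source norms and all dimensions in \S\ref{ssec:all}, the limit $d\to\infty$ in \S\ref{ssec:infinite}, and permutation invariant norms in polynomial dimension in \S\ref{ssec:poly}.

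For $0<\eps<1/2$, we denote by $J\ge1$ the largest integer such that $2^{-J}>\eps$. Thus $J\log2<L\le(J+1)\log2$. We denote by $B_j$ the number of heads in $j$ tosses of a fair coin.

\subsection{Splitting a coordinate repeatedly}\label{ssec:lemmas}

An error bound forces the norm to decrease, on average, when a smallest nonzero entry is split into two halves. The first lemma limits the total of such decreases. Let $H_j$ be the set of subsequences $h$ of $(2^{-1},\dots,2^{-j})$, including the empty one, and let $|h|$ be the length of $h$.

\begin{lemma}\label{le:split}
Let $D\ge2$ and $G\ge1$ be integers, and let $M:\R_+^D\to\R$ be nondecreasing with $M(0)=0$. Suppose that
\[
M(h,t)-M(h,t/2,t/2)\ge c_{j,|h|}\,t
\]
whenever $0\le j<G$, $t=2^{-j}$, $h\in H_j$ and $|h|\le D-2$. Then
\[
M(e_1)\ge\sum_{j=0}^{G-1}\ \sum_{r=0}^{\min\{j,D-2\}}\PP(B_j=r)\,c_{j,r}.
\]
In particular, if $D\ge G+1$ and $c_{j,r}=c_j$, then $M(e_1)\ge\sum_{j<G}c_j$.
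\end{lemma}

\begin{proof}
For $h\in H_j$ with $|h|\le D-1$, put $V_j(h)=2^j\big(M(h,2^{-j})-M(h)\big)\ge0$. For $j,t,h$ as in the hypothesis,
\[
\tfrac12V_{j+1}(h)+\tfrac12V_{j+1}(h,t/2)=2^j\big(M(h,t/2,t/2)-M(h)\big)\le V_j(h)-c_{j,|h|}.
\]
Start from the empty sequence, for which $V_0=M(e_1)$. At step $j=0,1,\dots$, toss a coin and append $2^{-j-1}$ if it shows heads. Stop after $G$ steps, or as soon as the length is $D-1$. Step $j<G$ is performed exactly when $B_j\le D-2$, and it then lowers $V$ by at least $c_{j,B_j}$ in conditional mean. The final value of $V$ is nonnegative, and the result follows by taking expectations.
\end{proof}

The second lemma splits a block of entries by enlarging its support gradually. For a normalized orthant-monotonic norm $N$, let $\bar N$ be its average over all permutations of the coordinates. Let $u_n=(1/n,\dots,1/n)$, with $n$ entries. Since $u_{n+1}$ is an average of permutations of $u_n$, the number $\bar N(u_n)$ is nonincreasing in $n$. We put
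\[
\mu_l=\bar N(u_{2^l})\quad(1\le2^l\le d),\qquad\mu_l=1\quad(l<0),\qquad
\beta_b=\sum_{2^b<s\le2^{b+1}}\frac1s .
\]
Then $\mu_0=1$, and $\beta_b$ increases from $\beta_0=1/2$ to $\log2$.

\begin{lemma}\label{le:double}
Let $0<\eps<1/2$, and let $N$ be normalized and orthant-monotonic. Let $i,j,l\ge0$ be integers with $i+j+1-J\le l\le i$. Put $n=2^i$ and $t=2^{-j}$. Let $h=(h_1,\dots,h_r)\in H_j$ satisfy $(r+2)n\le d$, and put $v=(h_1u_n,\dots,h_ru_n)$. If $l=0$, or if $N$ is permutation invariant, then
\[
\bar N(v,tu_n)-\bar N(v,tu_{2n})\ge\kappa(N,\eps)\,\beta_{i-l}\,\mu_l\,t .
\]
When $i=0$, one may replace $\kappa(N,\eps)$ by $\kappa_{r+1}(N,\eps)$.
\end{lemma}

\begin{proof}
Put $m=2^l$, and let $s\in\{n+m,n+2m,\dots,2n\}$. Let $y$ be any permutation of $(v,tu_s)$, and let $k=\ell_0(y)-m$, so that $1\le k\le d-1$.

Under either assumption, $N(\one_T)=m\mu_l$ whenever $|T|=m$. All nonzero entries of $y$ are at least $t/s$, so \eqref{eq:dist} gives
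\[
\dist_k(y)\ge\frac{tm}s\mu_l\ge2^{l-i-j-1}\mu_l>\eps\mu_l .
\]
Moreover $N(y)\le\mu_l$. For $l=0$, this holds because $\|y\|_1=h_1+\dots+h_r+t\le1$. For permutation invariant $N$, it follows from the triangle inequality over the blocks, as $N(u_n)$ and $N(u_s)$ are at most $\mu_l$. So \eqref{eq:test} applies.

Let $U$ be obtained from $y$ by deleting $m$ uniformly chosen entries of the block $tu_s$ and multiplying the rest of that block by $s/(s-m)$. It is $k$-sparse, has mean $y$, and is a permutation of $(v,tu_{s-m})$. Averaging \eqref{eq:test} over all permutations, we get
\[
\bar N(v,tu_{s-m})-\bar N(v,tu_s)\ge\kappa_k(N,\eps)\frac{tm}s\mu_l .
\]
We sum over $s$, using $\sum_sm/s=\beta_{i-l}$. If $i=0$, there is only one term, and it has $k=r+1$.
\end{proof}

We will combine the two lemmas through the function
\begin{equation}\label{eq:M}
M(t_1,\dots,t_D)=\bar N(t_1u_n,\dots,t_Du_n),\qquad n=2^i,\quad Dn\le d .
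\end{equation}
It satisfies $M(e_1)=\mu_i$, $M(h,t)=\bar N(v,tu_n)$ and $M(h,t/2,t/2)=\bar N(v,tu_{2n})$.

\subsection{Arbitrary source norms in any dimension}\label{ssec:all}

\begin{theorem}\label{th:all}
Let $d\ge2$ and $0<\eps<1/2$.
\begin{enumerate}
\item Every orthant-monotonic norm $N$ on $\R^d$ satisfies
\begin{equation}\label{eq:budget}
\sum_{k=1}^{\min\{J,d-1\}}\PP(B_J\ge k)\,\kappa_k(N,\eps)\le1
\qquad\text{and}\qquad\sum_{k=1}^{d-1}\kappa_k(N,0)\le1 .
\end{equation}
Every vector of $\R_+^{d-1}$ with sum $1$ equals $(\kappa_k(N,0))_k$ for some such $N$. In particular, $\Lambda_d(0)=1/(d-1)$.
\item We have
\[
\frac1{7\min\{d-1,L\}}\le\Lambda^\sym_d(\eps)\le\Lambda_d(\eps)\le\frac3{\min\{d-1,L\}}.
\]
\item If $\eps\to0$ with $d\le L/2$, then $\Lambda_d(\eps)\sim1/(d-1)$.
\item If $\eps\to0$ with $d/L\to\infty$, then $\Lambda_d(\eps)\le(1+o(1))/L$. If moreover $\log d=o(L)$, then $\Lambda_d(\eps)\sim\Lambda_d^\sym(\eps)\sim1/L$.
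\end{enumerate}
\end{theorem}

\begin{proof}
In the upper bounds, we take $N$ normalized.

\medskip\noindent$\bullet$ By Lemma~\ref{le:double} with $i=l=0$, Lemma~\ref{le:split} applies with $M=\bar N$, $D=d$, $G=J$ and $c_{j,r}=\kappa_{r+1}(N,\eps)/2$. Considering the time of the $k$-th head, we see that $\sum_{j<J}\frac12\PP(B_j=k-1)=\PP(B_J\ge k)$. This gives the first inequality in~\eqref{eq:budget}. The second follows from $\kappa_k(N,0)\le\kappa_k(N,\eps)$ by letting $\eps\to0$. It forces equality in Proposition~\ref{pr:owl}, which completes Item~1.

\medskip\noindent$\bullet$ By~\eqref{eq:budget},
\begin{equation}\label{eq:binomial}
\Lambda_d(\eps)\le\frac1{\E\min\{B_J,d-1\}}\le\frac2{\min\{J,d-1\}},
\end{equation}
since $\min\{B_J,d-1\}$ is at least the number of heads in the first $\min\{J,d-1\}$ tosses. As $L\le2J\log2<3J/2$, the upper bound of Item~2 follows. Propositions~\ref{pr:owl} and~\ref{pr:lp} give the lower bounds $1/(d-1)$ and $1/(e(L+1))$. The latter is at least $1/(7L)$, because $L>\log2$.

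\medskip\noindent$\bullet$ As $\eps\to0$, the ratio $B_J/L$ tends in probability to $1/(2\log2)>1/2$. If $d\le L/2$, then $\PP(B_J\ge d-1)\to1$. Item~3 follows from \eqref{eq:binomial} and Proposition~\ref{pr:owl}.

\medskip\noindent$\bullet$ For Item 4, fix an integer $b\ge0$. Eventually $J>b$ and $2^b(J+1)\le d$. Apply Lemma~\ref{le:double} with $i=b$ and $l=0$, and Lemma~\ref{le:split} to the function~\eqref{eq:M} with $D=J+1$ and $G=J-b$. We get $1\ge\mu_b\ge\kappa(N,\eps)\beta_b(J-b)$. Hence $\limsup L\Lambda_d(\eps)\le(\log2)/\beta_b$, and we let $b\to\infty$. When $\log d=o(L)$, the lower bound is Proposition~\ref{pr:orlicz} with $a=0$.
\end{proof}

\begin{remark}
The theorem covers every source norm, but it does not extend to all decreasingly graded sequences whose last term is not orthant-monotonic. Fix $d$ and $\eps>0$. Let $N(y)=\|Ay\|_2$, where $A_{ij}=(\eta j)^{i-1}$ and $0<\eta<1$. Define $N_k$ by~\eqref{eq:Nk}, and $\dist_k$ by the first expression in~\eqref{eq:dist}.

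Let $\pi(y)$ be the Euclidean norm of the last $d-k$ entries of $Ay$. Since Vandermonde matrices are invertible, $A$ maps each $k$-dimensional coordinate subspace onto the graph, over the first $k$ coordinates, of a linear map of norm at most $C_d\eta$. Hence $N_k\ge\pi/(C_d\eta)$ and $\dist_k\le\pi+C_d\eta N$. As $\dist_k\le N$, it follows that $\kappa(N,\eps)\to\infty$ when $\eta\to0$.
\end{remark}

\subsection{Arbitrary source norms in the limit of large dimension}\label{ssec:infinite}

In very large dimension, Ramsey's theorem can take the place of permutation invariance.

\begin{lemma}\label{le:ramsey}
Let $(N^\nu)_\nu$ be orthant-monotonic norms on spaces whose dimensions tend to infinity, and put $c(\eps)=\liminf_\nu\kappa(N^\nu,\eps)$. There is a nondecreasing sequence $(\lambda(n))_{n\ge1}$, with $\lambda(1)=1$ and $\chi(n)=\lambda(n)/n$ nonincreasing, such that for all $0<\eps<1/2$ and $1\le m<n$,
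\begin{equation}\label{eq:flat}
\lambda(m)>\eps\lambda(n)\implies n\big(\chi(n-m)-\chi(n)\big)\ge c(\eps)\lambda(m).
\end{equation}
\end{lemma}

\begin{proof}
Normalize the norms. Given $r$, color each set $T$ of at most $r$ indices by $\lfloor rN^\nu(\one_T)\rfloor\in\{0,\dots,r^2\}$. By the finite Ramsey theorem, applied once for each cardinality, for $\nu$ large there is a set $I_r$ of $r$ indices whose subsets of equal size have equal color. Choose such a $\nu=\nu_r$, increasing with $r$. Along a diagonal subsequence, for each $n$, the numbers $N^{\nu_r}(\one_T)$ with $T\subset I_r$ and $|T|=n$ converge uniformly to a limit $\lambda(n)$.

Clearly $\lambda(1)=1$ and $\lambda$ is nondecreasing. For $|T|=n$ and $k=n-m$, the vector $\one_T$ is the mean of $U=(n/k)\one_K$, where $K$ is a uniform $k$-element subset of $T$. Convexity shows that $\chi$ is nonincreasing. By~\eqref{eq:dist}, $\dist_k(\one_T)$ tends to $\lambda(m)$. So \eqref{eq:flat} is the limit of~\eqref{eq:test}.
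\end{proof}

\begin{theorem}\label{th:infinite}
Let $0<\eps<1/2$ and $R=\log\eps/\log(1-\eps)>1$. Then
\[
1+\eps\,\omega(\eps)\le1+\eps\Lambda_\infty(\eps)\le\big(1+\eps\,\omega(\eps)\big)^{R/(R-1)}.
\]
In particular, as $\eps\to0$, we have $\Lambda_\infty(\eps)=\big(1+O(\eps/L)\big)\,\omega(\eps)\sim1/(eL)$.
\end{theorem}

\begin{proof}
The lower bound comes from Proposition~\ref{pr:lp}. For the upper bound, put $c=\Lambda_\infty(\eps)>0$. Choose norms in increasing dimensions whose constants tend to $c$, and let $\lambda$ and $\chi$ be given by Lemma~\ref{le:ramsey}.

Let $m(n)$ be the least $m\ge1$ such that $\lambda(m)>\eps\lambda(n)$. Since $\lambda(m)/\lambda(n)\ge m/n$ for $m\le n$, we have $m(n)\le\eps n+1$. Hence $\theta=\limsup_nm(n)/n$ is at most $\eps$. For large $n$, \eqref{eq:flat} gives
\begin{equation}\label{eq:step}
\chi\big(n-m(n)\big)\ge(1+c\eps)\chi(n).
\end{equation}
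As $\lambda$ is nondecreasing, this implies $n/(n-m(n))\ge1+c\eps$, so $\theta>0$. We write $\theta=\eps^p$ with $1\le p<\infty$, and put $R'=\log\theta/\log(1-\theta)\ge R$.

Let $r$ be the integer such that $R'-1\le r<R'$. Then $(1-\theta)^r>\theta$. Starting from a large $n_0=n$, put $n_{j+1}=n_j-m(n_j)$ for $j<r$. By definition of $\theta$, we have $\liminf_nn_r/n\ge(1-\theta)^r$, so that $m(n)\le n_r$ for large $n$. Now let $n\to\infty$ along a subsequence where $m(n)/n\to\theta$. Using \eqref{eq:step}, the monotonicity of $\chi$ and the minimality of $m(n)$, in this order, we get
\[
(1+c\eps)^r\le\frac{\chi(n_r)}{\chi(n)}\le\frac{\chi(m(n)-1)}{\chi(n)}\le\frac{\eps n}{m(n)-1}\longrightarrow\frac\eps\theta .
\]
Moreover $\log(\eps/\theta)=(1-1/p)\log(1/\theta)=R'\log(1+\eps\,\omega_p(\eps))$. Therefore
\[
\log(1+c\eps)\le\frac{R'}{R'-1}\log\big(1+\eps\,\omega_p(\eps)\big)\le\frac R{R-1}\log\big(1+\eps\,\omega(\eps)\big).
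\]
The last assertion follows from $1/(R-1)=O(\eps/L)$ and Item~2 of Proposition~\ref{pr:lp}.
\end{proof}

The exponent $p=1+1/L$ depends on $\eps$. Some such tuning is necessary: a fixed family of norms always loses a power of $\eps$, as each $\ell_p$ norm does.

\begin{proposition}\label{pr:power}
For any orthant-monotonic norms $(N^\nu)_\nu$ on spaces whose dimensions tend to infinity, there are $A,\alpha>0$ such that $\liminf_\nu\kappa(N^\nu,\eps)\le A\eps^\alpha$ for all $0<\eps<1/2$.
\end{proposition}

\begin{proof}
We use the notation of Lemma~\ref{le:ramsey}, and may assume that $c(\eps_0)>0$ for some $0<\eps_0<1/2$. Since $\lambda(n)\ge\lambda(2n)/2$, \eqref{eq:flat} gives $\chi(n)\ge(1+c(\eps_0)/2)\chi(2n)$ for all $n$. Hence $\chi(n)=O(n^{-\alpha})$ for some $\alpha>0$.

Given $\eps$, take $n=\lceil1/\eps\rceil-1\ge2$. Then $\lambda(1)>\eps n\ge\eps\lambda(n)$, and \eqref{eq:flat} with $m=1$ gives
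\[
c(\eps)\le\chi(n-1)+\lambda(n-1)-\lambda(n)\le\chi(n-1).
\]
We conclude because $n-1\ge1/(3\eps)$.
\end{proof}

\subsection{Permutation invariant source norms in polynomial dimension}\label{ssec:poly}

We now determine, for permutation invariant source norms, the transition between the constants $1$ and $1/e$ of Theorems~\ref{th:all} and~\ref{th:infinite}. We put $C(\infty)=1/e$.

\begin{theorem}\label{th:poly}
Let $\eps\to0$, with $d/L\to\infty$ and $(\log d)/L\to a\in[0,\infty]$. Then
\[
\Lambda_d^\sym(\eps)\sim\frac{C(a)}{\log(1/\eps)}.
\]
\end{theorem}

\begin{proof}
The case $a=0$ is Item~4 of Theorem~\ref{th:all}. Let $0<a<\infty$. Proposition~\ref{pr:orlicz} gives the lower bound. For the upper bound, suppose that along a sequence $\eps\to0$ there are normalized, permutation invariant, orthant-monotonic norms $N$ with $\kappa=\kappa(N,\eps)\ge c/L$, where $c>0$. We show that $c\le C(a)$.

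\medskip\noindent$\bullet$ We first derive a discrete form of~\eqref{eq:integral}. Let $I$ be the largest integer such that $2^I(J+1)\le d$. Then $I/J\to a$. Fix an integer $b\ge0$, and take $\eps$ so small that $I,J>b$.

For $b\le i<I$, apply Lemma~\ref{le:double} with $j=0$, $h$ empty and $l=\max\{0,i+1-J\}$. Since $i-l=\min\{i,J-1\}\ge b$, we obtain
\begin{equation}\label{eq:decrement}
\mu_i-\mu_{i+1}\ge\kappa\beta_b\,\mu_{i+1-J}.
\end{equation}
Next, apply Lemma~\ref{le:double} with $i=I$, $0\le j<J-b$ and $l=\max\{0,I+j+1-J\}$. Again $I-l\ge b$. So Lemma~\ref{le:split} applies to the function~\eqref{eq:M} with $D=J+1$, $G=J-b$ and $c_j=\kappa\beta_b\mu_{I+j+1-J}$. It gives
\begin{equation}\label{eq:terminal}
\mu_I\ge\kappa\beta_b\sum_{l=I+1-J}^{I-b}\mu_l .
\end{equation}
Adding to \eqref{eq:terminal} the inequalities \eqref{eq:decrement} of indices $i,\dots,I-1$, we get
\begin{equation}\label{eq:discrete}
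\mu_i\ge\kappa\beta_b\sum_{l=i+1-J}^{I-b}\mu_l\qquad(b\le i\le I).
\end{equation}

\medskip\noindent$\bullet$ We pass to the limit. The functions $s\mapsto\mu_{\min\{I,\lfloor sJ\rfloor\}}$ on $[-1,a]$ are nonincreasing, take values in $[0,1]$, and equal $1$ on $[-1,0]$. By Helly's selection theorem, a subsequence converges pointwise to a function $f$ with the same properties. We have $\liminf\kappa J\ge c/\log2$. So \eqref{eq:discrete} and dominated convergence give
\[
f(s)\ge\frac{c\beta_b}{\log2}\int_{s-1}^af(u)\,du\qquad(0<s<a).
\]
This also holds for $s=0$, by letting $s\downarrow0$ and using $f\le1=f(0)$. Item~2 of Lemma~\ref{le:dde} yields $c\beta_b/\log2\le C(a)$. Letting $b\to\infty$ gives $c\le C(a)$.

\medskip\noindent$\bullet$ Finally, let $a=\infty$. Since $\Lambda_d^\sym$ is nonincreasing in $d$, we have $\limsup L\Lambda_d^\sym(\eps)\le C(a')$ for every finite $a'>0$. These bounds tend to $1/e$, and Proposition~\ref{pr:lp} gives the matching lower bound.
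\end{proof}

\section{Conclusion}

Both sequences of norms in~\cite{CDL} can describe all the level sets of the $\ell_0$ pseudonorm, but they cannot do so equally well. Generalized top-$k$ norms achieve the error bound constant $1$ at all levels at once. For generalized $k$-support norms, the best constant has order $1/\min\{d,\log(1/\eps)\}$, for all $d\ge2$ and $0<\eps<1/2$. Table~\ref{tab:results} lists the regimes in which we have found its exact or asymptotic value. For small $\eps$, the freedom to choose any source norm brings a gain over the $\ell_p$ norms in polynomial dimension, and almost none in the limit $d\to\infty$.

\begin{table}[htbp]
\centering\small
\begin{tabular}{||l|c|l|l||}
\hline\hline
regime & best constant & source norms allowed & attained by $N$\\
\hline\hline
$\eps=0$ & $1/(d-1)$ & all & ordered weighted $\ell_1$\\
\hline
$2\le d\le L/2$ & $\sim1/(d-1)$ & all & ordered weighted $\ell_1$\\
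\hline
$d/L\to\infty$, $\log d=o(L)$ & $\sim1/L$ & all & Orlicz\\
\hline
$\log d\sim aL$, $0<a<\infty$ & $\sim C(a)/L$ & permutation invariant & Orlicz\\
\hline
$d\to\infty$ first & $\sim1/(eL)$ & all & $\ell_p$, $p=1+1/L$\\
\hline\hline
\end{tabular}
\caption{Best constant in~\eqref{eq:intro}, with $L=\log(1/\eps)$. In the last four rows, $\eps\to0$ and the value is attained asymptotically.}
\label{tab:results}
\end{table}

Three questions are not settled here. For $0<a<\infty$ and source norms that are not permutation invariant, we only place the limit points of $L\Lambda_d(\eps)$ in $[C(a),1]$. When $d$ is comparable to $L$ and larger than $L/2$, we give the order of $\Lambda_d(\eps)$ but not its leading constant. Finally, we do not know whether $\Lambda_\infty(\eps)=\omega(\eps)$ exactly.

\end{document}
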